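# A simpler proof of the HJBI verification theorem for jump diffusion games, with a corrected exit condition

Claude

*Autonomous unpublished manuscript*

#### Abstract

We revisit the verification theorem of Mataramvura and Øksendal for zero-sum games in which a jump diffusion is steered by Markov controls until it leaves an open set. The theorem identifies the value of the game with a function that is $C^2$ in the set and satisfies the HJBI inequalities, an exit condition and a uniform integrability condition. We derive it from one identity, valid for every admissible control. The only stochastic tools are Dynkin's formula for compactly supported test functions and the compensation formula. The exit condition has to be corrected on paths that leave the set by a jump: with the original condition the theorem is false, and we compute the error term. The same identity gives the corresponding theorem for Nash equilibria.

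**Key words:** stochastic differential game, HJBI equation, verification theorem, jump diffusion, exit time, Nash equilibrium.

**Mathematics Subject Classification (2020):** 91A15, 93E20, 49L20, 60J76.

## 1 Introduction

We consider two players who control a jump diffusion $Y$ up to its exit time $\tau_{\mathcal S}$ from an open set $\mathcal S$. The paper [10] arrived at such games through the minimization of convex risk measures. Its main result, [10, Theorem 3.2], says that a smooth solution $\varphi$ of the Hamilton-Jacobi-Bellman-Isaacs (HJBI) inequalities is the value of the game, provided that a uniform integrability condition holds and that, for every admissible control, almost surely

$$
Y(\tau_{\mathcal S})\in\partial\mathcal S\ \text{ if }\tau_{\mathcal S}<\infty,\qquad \lim_{t\to\tau_{\mathcal S}^-}\varphi(Y(t))=g(Y(\tau_{\mathcal S}))\chi_{\{\tau_{\mathcal S}<\infty\}}. \tag{1.1}
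$$

Here $g$ is the terminal payoff.

The proof in [10] applies a Dynkin formula, quoted from [11, Theorem 1.24], to $\varphi$ itself, although the derivatives of $\varphi$ may be unbounded near $\partial\mathcal S$. The argument is run three times, once for each player and once for the optimal pair, and is then repeated for Nash equilibria. The theorem reappears in [12, Theorem 4.3], with a proof based on the same formula.

Our proof makes a single pass, for an arbitrary control, and the game enters only in its last lines. It needs Dynkin's formula only for test functions in $C_0^2$. It does not use three of the hypotheses of [10]: the equality at the optimal pair, the continuity of $\varphi$ up to the boundary, and the requirement $Y(\tau_{\mathcal S})\in\partial\mathcal S$.

One change of hypothesis cannot be avoided, because **the theorem as stated in [10] is false** (Example 4.1). On a path that leaves $\mathcal S$ by a jump, the left limit in (1.1) says nothing about $\varphi$ at the landing point. On these paths we require $\varphi(Y(\tau_{\mathcal S}))=g(Y(\tau_{\mathcal S}))$ instead, which is what the passage to the limit in [10] tacitly uses. On all other paths we keep the limit in (1.1). Corollary 3.3 gives the exact conclusion under the unchanged hypotheses of [10]. Games that end at a fixed time are not affected.

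The gain is one of economy, and the ideas we combine are known. Verification of feedback saddle points goes back to Friedman [5]. Writing the difference between the payoff and $\varphi$ as an integrated Hamiltonian is a classical device, see [6]. The closest version for games is [4, Lemma 3.14], for continuous diffusions on a fixed horizon. The formula for the exit by a jump is due to Ikeda and Watanabe [8]. Splitting a function into a test function and a remainder handled by that formula is a technique from nonlocal potential theory, see e.g. [3]. For verification with jumps under other assumptions, see [7] (one controller, globally $C^2$ functions of polynomial growth) and [2] (viscosity solutions).

Section 2 sets up the model and lists the standard facts we use. Section 3 contains the zero-sum theorem and its proof. Section 4 examines the exit condition in two examples, and Section 5 treats Nash equilibria.

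## 2 The game model

On a filtered probability space satisfying the usual conditions, let $B$ be a $k$-dimensional Brownian motion and let $N_1,\dots,N_k$ be independent Poisson random measures with Lévy measures $\nu_1,\dots,\nu_k$. Write $\tilde N_j(dt,dz)=N_j(dt,dz)-\nu_j(dz)dt$. Fix an open set $\mathcal S\subset\mathbb R^k$. All given functions are Borel.

The players choose Markov controls $\theta=(\theta_0(y),\theta_1(y,z))$ and $\pi=(\pi_0(y),\pi_1(y,z))$ from given families $\Theta$ and $\Pi$. For $u=(\theta,\pi)$ and $y\in\mathcal S$ we write

$$
b^u(y)=b(y,\theta_0(y),\pi_0(y)),\qquad \gamma_j^u(y,z)=\gamma^{(j)}(y,\theta_1(y,z),\pi_1(y,z),z)
$$

for the drift and the jump coefficients. The diffusion matrix $\sigma^u$ and the profit rate $f^u$ are formed in the same way as $b^u$. The state $Y=Y^u$ solves

$$
dY(t)=b^u(Y(t))dt+\sigma^u(Y(t))dB(t)+\sum_{j=1}^k\int_{\mathbb R}\gamma_j^u(Y(t^-),z)\tilde N_j(dt,dz);\quad Y(0)=y\in\mathcal S. \tag{2.1}
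$$

Nothing after $\tau_{\mathcal S}=\inf\{t>0;\,Y(t)\notin\mathcal S\}$ matters, so we stop $Y$ at that time and set the coefficients equal to $0$ off $\mathcal S$.

As in [10], we assume for all $u\in\Theta\times\Pi$ and $y\in\mathcal S$ that (2.1) has a unique strong càdlàg solution, and that the payoff

$$
J^u(y)=E^y\Big[\int_0^{\tau_{\mathcal S}}f^u(Y(t))dt+g(Y(\tau_{\mathcal S}))\chi_{\{\tau_{\mathcal S}<\infty\}}\Big] \tag{2.2}
$$

remains finite when $f^u$ and $g$ are replaced by their absolute values. Being a solution includes the existence of the integrals in (2.1). This means that the continuous process

$$
C(t)=\int_0^t\Big\{|b^u|+|\sigma^u|^2+\sum_j\int_{\mathbb R}\big(|\gamma_j^u|^2\wedge|\gamma_j^u|\big)\nu_j(dz)\Big\}(Y(s))\,ds
$$

is a.s. finite. Almost surely no two atoms of $N_1,\dots,N_k$ occur at the same time. At an atom $(t,z)$ of $N_j$ the state jumps by $\gamma_j^u(Y(t^-),z)$, and at all other times it is continuous.

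The generator of $Y$ is

$$
\begin{aligned}
A^u\psi(y)={}&b^u(y)\cdot\nabla\psi(y)+\tfrac12\operatorname{tr}\big(\sigma^u(\sigma^u)^TD^2\psi\big)(y)\\
&+\sum_j\int_{\mathbb R}\big\{\psi(y+\gamma_j^u(y,z))-\psi(y)-\nabla\psi(y)\cdot\gamma_j^u(y,z)\big\}\nu_j(dz).
\end{aligned} \tag{2.3}
$$

We shall use two standard formulas and one consequence of the second.

**Dynkin's formula for test functions.** If $\psi\in C_0^2(\mathbb R^k)$ (compact support) and $\tau$ is a stopping time such that $\tau$ and $C(\tau)$ are bounded, then

$$
E^y[\psi(Y(\tau))]=\psi(y)+E^y\Big[\int_0^\tau A^u\psi(Y(t))dt\Big]. \tag{2.4}
$$

This is Itô's formula [1, Section 4.4] with expectations taken. Indeed, $\int_0^\tau|A^u\psi(Y(t))|dt$ and the predictable quadratic variation of the martingale part at $\tau$ are both at most a constant times $C(\tau)$.

**The compensation formula** [9, Section II.1]. For every predictable $W\ge0$,

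$$
E^y\Big[\int_0^\infty\!\!\int_{\mathbb R}W(t,z)N_j(dt,dz)\Big]=E^y\Big[\int_0^\infty\!\!\int_{\mathbb R}W(t,z)\nu_j(dz)dt\Big]. \tag{2.5}
$$

**Quasi-left continuity.** If stopping times $\tau_n$ increase to $\zeta$, then

$$
Y(\tau_n)\to Y(\zeta)\quad\text{a.s. on }\{\zeta<\infty\}. \tag{2.6}
$$

To see this, let $W$ be the indicator of the predictable set $\{\tau_n<t\le\zeta\text{ for all }n\}$. This set contains at most one $t$ for each $\omega$, so the right side of (2.5) vanishes. Hence $Y$ does not jump at $\zeta$ when $\tau_n<\zeta<\infty$ for all $n$.

## 3 The HJBI theorem for zero-sum games

**Problem 3.1** Determine $\Phi(y)=\sup_{\pi\in\Pi}\inf_{\theta\in\Theta}J^{\theta,\pi}(y)$ and a pair of controls whose payoff is $\Phi(y)$.

We say that a path *exits by a jump* if $\tau_{\mathcal S}<\infty$ and $Y(\tau_{\mathcal S}^-)\ne Y(\tau_{\mathcal S})$.

**Theorem 3.2 (Verification for zero-sum games)** *Let $\varphi:\mathbb R^k\to\mathbb R$ be a Borel function which is $C^2$ in $\mathcal S$, and put $H^u=A^u\varphi+f^u$. Let $(\hat\theta,\hat\pi)\in\Theta\times\Pi$. Assume that for all $u=(\theta,\pi)\in\Theta\times\Pi$ and $y\in\mathcal S$:*

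*(i) $H^{\theta,\hat\pi}(y)\ge0$;*

*(ii) $H^{\hat\theta,\pi}(y)\le0$;*

*(iii) almost surely,*

$$
\begin{aligned}
\varphi(Y^u(\tau_{\mathcal S}))&=g(Y^u(\tau_{\mathcal S}))&&\text{if the path exits by a jump,}\\
\lim_{t\to\tau_{\mathcal S}^-}\varphi(Y^u(t))&=g(Y^u(\tau_{\mathcal S}))\chi_{\{\tau_{\mathcal S}<\infty\}}&&\text{otherwise;}
\end{aligned}
$$

*(iv) the variables $\varphi(Y^u(\tau))$, where $\tau\le\tau_{\mathcal S}$ ranges over bounded stopping times, are uniformly integrable.*

*Then for all $y\in\mathcal S$*

$$
\begin{aligned}
\varphi(y)&=\sup_{\pi}\inf_{\theta}J^{\theta,\pi}(y)=\inf_{\theta}\sup_{\pi}J^{\theta,\pi}(y)\\
&=\sup_{\pi}J^{\hat\theta,\pi}(y)=\inf_{\theta}J^{\theta,\hat\pi}(y)=J^{\hat\theta,\hat\pi}(y).
\end{aligned} \tag{3.1}
$$

*In particular, $\varphi=\Phi$ on $\mathcal S$ and $(\hat\theta,\hat\pi)$ is optimal.*

*Proof.* Fix $y\in\mathcal S$ and any $u\in\Theta\times\Pi$. Let $G_n$ be open sets increasing to $\mathcal S$, with $y\in G_1$ and with $\bar G_n$ a compact subset of $\mathcal S$. Put

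$$
\tau_n=n\wedge\inf\{t\ge0;\ Y(t)\notin G_n\text{ or }C(t)\ge n\}.
$$

Then $0<\tau_n\le\tau_{n+1}\le\tau_{\mathcal S}$ and $C(\tau_n)\le n$. Moreover $Y(t)\in G_n$ for $t<\tau_n$, so $Y(\tau_n^-)\in\bar G_n$. Using only (iii) and (iv), we prove the identity

$$
J^u(y)-\varphi(y)=\lim_{n\to\infty}E^y\Big[\int_0^{\tau_n}H^u(Y(t))dt\Big]. \tag{3.2}
$$

**(I)** *Formula (2.4) holds for $\varphi$ at $\tau_n$.* Take $\kappa\in C_0^\infty(\mathcal S)$ with $0\le\kappa\le1$ and $\kappa=1$ near $\bar G_n$, and write

$$
\varphi=\kappa\varphi+(1-\kappa)\varphi^+-(1-\kappa)\varphi^-.
$$

The first term is in $C_0^2(\mathbb R^k)$, so it satisfies (2.4). Let $h=(1-\kappa)\varphi^\pm$. Since $h$ vanishes near $\bar G_n$, we have $h(Y(t))=0$ for $t\le\tau_n$ unless $t=\tau_n$ and $Y$ jumps at that time. Therefore

$$
h(Y(\tau_n))=\sum_j\int_{(0,\tau_n]}\int_{\mathbb R}h\big(Y(t^-)+\gamma_j^u(Y(t^-),z)\big)N_j(dt,dz).
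$$

For the same reason $h(y)=0$, and (2.3) reduces on $G_n$ to $A^uh(x)=\sum_j\int h(x+\gamma_j^u(x,z))\nu_j(dz)$. As $Y(t^-)=Y(t)$ for a.e. $t$, the compensation formula turns the last display into (2.4) for $h$. Both sides are finite, by (iv) and $0\le h\le|\varphi|$.

We may thus combine the three formulas. Adding the running profit, we get

$$
E^y\Big[\int_0^{\tau_n}f^u(Y(t))dt+\varphi(Y(\tau_n))\Big]-\varphi(y)=E^y\Big[\int_0^{\tau_n}H^u(Y(t))dt\Big], \tag{3.3}
$$

where all integrals converge absolutely.

**(II)** *The expectation on the left of (3.3) tends to $J^u(y)$.* Let $\zeta=\lim\tau_n\le\tau_{\mathcal S}$. If $\zeta<\infty$, then $Y(\tau_n)\notin G_n$ as soon as $n>\zeta+C(\zeta)$. By (2.6), $Y(\zeta)$ then lies in no $G_m$, that is, outside $\mathcal S$. Hence $\tau_n\uparrow\tau_{\mathcal S}$ a.s.

If the path exits by a jump, (2.6) forces $\tau_n=\tau_{\mathcal S}$ for large $n$. If it does not, then $\tau_n<\tau_{\mathcal S}$ for all $n$, because $\tau_n$ is finite and $Y(\tau_n^-)\in\mathcal S$. In both cases (iii) gives

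$$
\varphi(Y(\tau_n))\to g(Y(\tau_{\mathcal S}))\chi_{\{\tau_{\mathcal S}<\infty\}}\quad\text{a.s.},
$$

and by (iv) also in $L^1$. The integral of $f^u$ converges by dominated convergence. This proves (3.2).

**(III)** *The game.* By (3.2), conditions (i) and (ii) give

$$
J^{\hat\theta,\pi}(y)\le\varphi(y)\le J^{\theta,\hat\pi}(y)\qquad\text{for all }\theta\in\Theta,\ \pi\in\Pi.
$$

Taking $(\theta,\pi)=(\hat\theta,\hat\pi)$ shows that $\varphi(y)=J^{\hat\theta,\hat\pi}(y)$. Moreover,

$$
\varphi(y)\le\inf_\theta J^{\theta,\hat\pi}(y)\le\sup_\pi\inf_\theta J^{\theta,\pi}(y)\le\inf_\theta\sup_\pi J^{\theta,\pi}(y)\le\sup_\pi J^{\hat\theta,\pi}(y)\le\varphi(y),
$$

which is (3.1). $\square$

We now compare with the hypotheses of [10, Theorem 3.2]. There $\varphi\in C^2(\mathcal S)\cap C(\bar{\mathcal S})$; we extend it by $0$ if it is not given outside $\bar{\mathcal S}$. The inequalities are imposed for every action of the deviating player, the action in the jump term being a function of $z$ as in [10, Example 4.3]. This implies (i) and (ii). The remaining hypotheses are $H^{\hat\theta,\hat\pi}=0$, condition (1.1), and (iv) for all stopping times $\tau\le\tau_{\mathcal S}$.

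**Corollary 3.3** *Assume the hypotheses of [10, Theorem 3.2], unchanged, and put*

$$
D^u(y)=E^y\big[(g-\varphi)(Y^u(\tau_{\mathcal S}))\chi_{\{\tau_{\mathcal S}<\infty\}}\big].
$$

*Then (3.1) holds with $J^u-D^u$ in place of $J^u$. In particular, (3.1) itself holds if $\varphi=g$ on $\partial\mathcal S$, or if exit by a jump has probability zero for all $u$ and $y$. It fails at every $y$ with $D^{\hat\theta,\hat\pi}(y)\neq0$.*

*Proof.* By Fatou's lemma and (iv), applied to $\tau_{\mathcal S}\wedge n$, the variable $\varphi(Y(\tau_{\mathcal S}))\chi_{\{\tau_{\mathcal S}<\infty\}}$ is integrable. So we may take $\varphi$ as the terminal payoff, which changes $J^u$ into $J^u-D^u$. For this game the first line of (iii) is trivial. The second line follows from the continuity of $\varphi$ on $\bar{\mathcal S}$ if $\tau_{\mathcal S}<\infty$, and from (1.1) if $\tau_{\mathcal S}=\infty$. Hence Theorem 3.2 applies.

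Finally, (1.1) and continuity give $\varphi(Y(\tau_{\mathcal S}))=g(Y(\tau_{\mathcal S}))$ at every continuous exit. So $D^u=0$ in the two cases mentioned. $\square$

**Remark 3.4** Suppose the first coordinate of $Y$ is time. Then, as in [10, Remark 3.3], it is enough that $\varphi$ be $C^{1,2}$ in $\mathcal S$. Smoothness was used only to obtain (2.4) for $\kappa\varphi$, and in this case (2.4) holds for compactly supported $C^{1,2}$ functions, for the same reason as before.

## 4 Examples

**Example 4.1 (Condition (1.1) is not sufficient)** Let $k=2$ and $\mathcal S=\mathbb R\times(0,\infty)$, and let each player have just one action. Take

$$
b(y)=\gamma_1(y,z)=(1,-y_2),\qquad\sigma=0,\qquad\gamma_2=0,\qquad\nu_1=\delta_1 .
$$

If $N(t)$ is the rate one Poisson process counting the atoms of $N_1$, then (2.1) reads

$$
dY(t)=(1,-Y_2(t^-))\,dN(t).
$$

Thus $Y$ rests at $y$ until the first jump of $N$, and then moves to $(y_1+1,0)\in\partial\mathcal S$. In particular $E^y[\tau_{\mathcal S}]=1$. Put

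$$
\varphi(y)=y_1,\qquad f=-1,\qquad g(y)=y_1-1 .
$$

Then $\varphi$ is smooth and $A\varphi+f=1-1=0$. Up to $\tau_{\mathcal S}$ the process $\varphi(Y)$ takes only the values $y_1$ and $y_1+1$, so it is uniformly integrable. Also

$$
\lim_{t\to\tau_{\mathcal S}^-}\varphi(Y(t))=y_1=g(y_1+1,0)=g(Y(\tau_{\mathcal S})).
$$

All hypotheses of [10, Theorem 3.2] hold, and yet

$$
J(y)=-1+y_1\ne\varphi(y).
$$

The discrepancy is $D(y)=-1$, in agreement with Corollary 3.3.

If we take $g(y)=y_1$ instead, then $J=\varphi$. Now (iii) holds, so Theorem 3.2 applies, while (1.1) fails.

**Example 4.2 (Fixed horizon)** Let $Y(t)=(s+t,X(t))$ and $\mathcal S=(0,T)\times\mathcal O$, where $\mathcal O$ is an open set that $X$ never leaves. This is the form of the portfolio games in [10], which end at time $T$. Here $\tau_{\mathcal S}=T-s$ is deterministic, and a Poisson random measure a.s. has no atom at a fixed time. So no path exits by a jump, (1.1) implies (iii), and [10, Theorem 3.2] is valid for these games as stated.

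## 5 The HJBI theorem for Nash equilibria

Now let player $i$ have a profit rate $f_i^u$, a terminal payoff $g_i$ and a payoff $J_i^u$ as in (2.2), with the same integrability assumption, $i=1,2$. Both players maximize.

**Definition 5.1** We call $(\hat\theta,\hat\pi)\in\Theta\times\Pi$ a *Nash equilibrium* if $J_1^{\theta,\hat\pi}\le J_1^{\hat\theta,\hat\pi}$ and $J_2^{\hat\theta,\pi}\le J_2^{\hat\theta,\hat\pi}$ on $\mathcal S$ for all $\theta\in\Theta$ and $\pi\in\Pi$.

The next result is [10, Theorem 5.2] with the corrected exit condition. Example 4.1, with the same data for both players, shows that the correction is needed here too.

**Theorem 5.2 (Verification for Nash equilibria)** *For $i=1,2$, let $\varphi_i:\mathbb R^k\to\mathbb R$ be a Borel function which is $C^2$ in $\mathcal S$, and suppose that $(\varphi_i,g_i)$ satisfies (iii) and (iv) of Theorem 3.2. Put $H_i^u=A^u\varphi_i+f_i^u$. Suppose that $(\hat\theta,\hat\pi)\in\Theta\times\Pi$ satisfies*

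$$
H_1^{\theta,\hat\pi}\le H_1^{\hat\theta,\hat\pi}=0,\qquad H_2^{\hat\theta,\pi}\le H_2^{\hat\theta,\hat\pi}=0\qquad\text{on }\mathcal S
$$

*for all $\theta\in\Theta$ and $\pi\in\Pi$. Then $(\hat\theta,\hat\pi)$ is a Nash equilibrium, and on $\mathcal S$*

$$
\varphi_1=\sup_\theta J_1^{\theta,\hat\pi}=J_1^{\hat\theta,\hat\pi},\qquad \varphi_2=\sup_\pi J_2^{\hat\theta,\pi}=J_2^{\hat\theta,\hat\pi}.
$$

*Proof.* The identity (3.2) holds for each $(\varphi_i,f_i,g_i)$, since its proof used only (iii) and (iv). It gives $J_1^{\theta,\hat\pi}\le\varphi_1=J_1^{\hat\theta,\hat\pi}$ and $J_2^{\hat\theta,\pi}\le\varphi_2=J_2^{\hat\theta,\hat\pi}$. $\square$
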